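# Optimal Control Function Estimation of Nonlinear Causal Effects with a Single Augmented Instrumental Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Two stage least squares and the control function method are the usual ways to estimate a nonlinear treatment effect with an instrumental variable. Guo & Small (2016) proved that the control function estimator is two stage least squares with augmented instruments. Their instruments are built from a fitted first stage and are justified by a correct parametric first stage and a linear control function. We remove both requirements. With an arbitrary first stage function and an arbitrary control function, the control function model is equivalent, under a mild condition, to a linear instrumental variable model for differences between two units. This model has one augmented instrument, the sum of the two observed treatments. The resulting estimator fits neither the first stage nor the control function and is root-$n$ normal. It is never less efficient than usual two stage least squares, a property that we show the control function estimator lacks even under its own assumptions. Its variance is the exact local asymptotic minimax bound when the first stage function is unrestricted. For normal errors we obtain this bound in closed form.

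## 1. Introduction

In an observational study, unmeasured confounders may affect both the treatment and the outcome. An instrumental variable moves the treatment, is unrelated to these confounders and affects the outcome only through the treatment. Two stage least squares (2SLS) uses it to predict the treatment terms of the outcome model. The control function (CF) method uses it to recover the first stage error, and then adjusts for that error. For a nonlinear treatment effect the two methods differ, and Imbens & Wooldridge (2007) suggested that the second trades robustness for precision.

Guo & Small (2016) explained this trade. Their main theorem says that the CF estimator is 2SLS with one extra instrument for each nonlinear term. They justify the extra instruments by three conditions: errors independent of the instruments, a correct parametric first stage, and a linear control function. When the last condition fails, the CF estimator can be inconsistent, and their pretest returns to usual 2SLS.

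Other methods relax these conditions by estimating more. Newey et al. (1999) and Fan et al. (2024) fit the first stage and the control function by series. They need only mean independence of the first stage error, but they need both functions to be smooth. Sunada (2026) allows a nonseparable first stage and estimates smooth conditional distributions. Poirier (2017) obtains efficient estimators from independence restrictions, which here would require full independence of the outcome error.

We show that neither function has to be estimated when the first stage error is independent of the instruments.

1. The sum of two units' treatments is a valid instrument for the difference of their outcome equations. This one restriction is equivalent to the nonparametric control function restriction (Theorem 1).
2. A closed form estimator based on it is root-$n$ normal without any smoothness (Theorem 2). It is at least as efficient as 2SLS. For polynomial effects and independent errors, it is strictly better for every nonlinear coefficient (Theorems 3 and 4).
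3. No estimator has a smaller local asymptotic minimax risk when the first stage function is unrestricted (Theorem 5).

Several ingredients have precedents. Products of a centered exogenous variable and a first stage residual are the instruments of Lewbel (2012), and Pancost & Schaller (2024) obtain extra restrictions from higher cumulants. Ahn & Powell (1993) difference pairs of units matched on an estimated control variable, whereas our pairs need no matching. Conditioning on a sum to remove a nuisance parameter comes from conditional likelihood (Andersen, 1970). The Fourier identity behind Theorem 1 is akin to those of Schennach (2007), and to the absence of collider bias under log-additive selection (Gkatzionis et al., 2023). The weighting follows Hansen (1982) and Carrasco & Florens (2000). The lower bound uses neighborhoods as in Chamberlain (1987), and randomizes a rough nuisance function as in Ritov & Bickel (1990) and Robins & Ritov (1997). To our knowledge, the equivalence and the minimax bound are new.

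Section 2 sets up the model. Section 3 gives the equivalence, the estimator and the comparison with 2SLS. Section 4 establishes optimality, and Section 5 gives numerical examples. Sections 6 and 7 discuss extensions and conclude. Proofs are in the appendices.

## 2. Model and existing methods

### 2.1 The model

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,D,Z)$. Here $Y$ is the outcome, $D$ is a scalar treatment, and the vector $Z$ contains the instruments and the measured covariates $X$. The model is

$$Y=G^T\beta+U,\qquad D=m(Z)+V,\tag{1}$$

where $G=g(D,Z)\in\mathbb R^k$ for a known measurable function $g$. The intercept is absorbed in $U$. A leading case is

$$G=(D,D^2,\dots,D^r,X^T)^T.\tag{2}$$

**Assumption 1** *$V$ is independent of $Z$. The function $m$ is measurable and unknown.*

**Assumption 2** *$E(U\mid V,Z)=\lambda(V)$ for an unknown measurable function $\lambda$.*

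**Assumption 3** *$E(Y^4+|G|^4)<\infty$.*

### 2.2 The control function estimator and its augmented instruments

The CF estimator regresses $D$ on a fixed list of functions of $Z$. It then regresses $Y$ on $G$, an intercept and the first stage residual. By Theorems 3–6 of Guo & Small (2016), this is 2SLS with the list augmented by the residuals from regressing the nonlinear terms of $G$ on the list and $D$.

Guo and Small assume that $(U,V)$ is independent of $Z$, that $m$ is in the span of the list, and that $\lambda$ is linear. The first of these conditions alone implies Assumptions 1 and 2.

## 3. Relation between the control function model and two stage least squares

### 3.1 Equivalence with one augmented instrumental variable

Take two units and suppose for the moment that $(U,V)$ is independent of $Z$. Exchanging $(U_1,V_1)$ with $(U_2,V_2)$ preserves the joint distribution and changes the sign of $U_1-U_2$. It also leaves $D_1+D_2$ unchanged, whatever $m$ is. So the sum of the treatments is exogenous in the differenced equation, although each treatment is endogenous. The next theorem extends this observation and gives its converse. Write $\varphi(t)=Ee^{itV}$.

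**Theorem 1** *Suppose Assumption 1 holds and $E(|Y|+|G|)<\infty$. If $\beta$ satisfies Assumption 2, then*

$$E\{Y_1-Y_2-(G_1-G_2)^T\beta\mid Z_1,\,Z_2,\,D_1+D_2\}=0.\tag{3}$$

*Conversely, if $\varphi$ is nonzero on a dense set, then every $\beta$ satisfying (3) satisfies Assumption 2.*

**Proof** See Appendix A. ∎

The condition on $\varphi$ holds, for example, if $|V|$ has a finite exponential moment or $V$ is infinitely divisible. Usual 2SLS uses (3) with $D_1+D_2$ left out of the conditioning set. The relevance condition for (3) is the following.

**Assumption 4** *If $E\{(G_1-G_2)^Tb\mid Z_1,Z_2,D_1+D_2\}=0$ almost surely, then $b=0$.*

**Remark 1** The rank condition of usual 2SLS implies Assumption 4. If $\varphi$ is nonzero on a dense set, the proof of Theorem 1 shows that Assumption 4 fails exactly when some $G^Tb$ with $b\ne0$ is a function of $V$ alone. In that case $\beta$ would be unidentified even if $V$ were observed.

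For (2), with this condition on $\varphi$ and $V$ of infinite support, it suffices that $1,m(Z),X$ be linearly independent. Indeed, if $G^Tb$ is a function of $V$, then each of its coefficients as a polynomial in $V$ is constant in $Z$. This forces first the nonlinear coordinates of $b$, and then the others, to vanish. Thus a binary instrument suffices for any degree $r$, in line with D'Haultfœuille & Février (2015) and Torgovitsky (2015).

### 3.2 The augmented two stage least squares estimator

For a function $a(z,z',s)$, write $a_{ij}=a(Z_i,Z_j,D_i+D_j)$. Let $\mathcal A$ be the set of measurable functions with $a(z,z',s)=-a(z',z,s)$ and $Ea_{12}^4<\infty$. Each $a\in\mathcal A$ gives an ordinary instrument for unit $i$, namely $(n-1)^{-1}\sum_{j\ne i}a_{ij}$. The choice $a=h(z)-h(z')$ gives the usual instrument $h(Z_i)$, centered and rescaled. The choice $a=\{h(z)-h(z')\}s$ gives the simplest augmented one.

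To use all of $\mathcal A$, enumerate the rational points $x_1,x_2,\dots$ of the space of $(z,z',s)$ and put

$$A^{(l)}(z,z',s)=2^{-l}\left[1\{(z,z',s)\le x_l\}-1\{(z',z,s)\le x_l\}\right],$$

with coordinatewise inequalities. The vector $A=(A^{(l)})_{l\geq1}$ lies in the unit ball of the space $\mathcal H$ of square summable sequences. We write $^T$ for adjoints on $\mathcal H$.

---

**Algorithm 1** Augmented two stage least squares

**Input:** The observations and a number $\alpha\in(0,1]$.

**Output:** An estimator $\widehat\beta_\alpha$ and a variance estimator $\widehat\Sigma_\alpha$.

1: Form the instruments $\widehat A_i=(n-1)^{-1}\sum_{j\ne i}A_{ij}$ and the moments
$$\widehat\Gamma=n^{-1}\sum_i\widehat A_iG_i^T,\qquad \widehat y=n^{-1}\sum_i\widehat A_iY_i.$$

2: Compute $\widetilde\beta=(\widehat\Gamma^T\widehat\Gamma)^{-1}\widehat\Gamma^T\widehat y$, the residuals $\widetilde U_i=Y_i-G_i^T\widetilde\beta$, and
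$$\widehat\xi_i=(n-1)^{-1}\sum_{j\ne i}A_{ij}(\widetilde U_i-\widetilde U_j),\qquad\widehat\Omega=n^{-1}\sum_i\widehat\xi_i\widehat\xi_i^T.$$

3: Return $\widehat\beta_\alpha=\widehat B_\alpha\widehat y$ and $\widehat\Sigma_\alpha=\widehat B_\alpha\widehat\Omega\widehat B_\alpha^T$, where
$$\widehat B_\alpha=\{\widehat\Gamma^T(\widehat\Omega+\alpha I)^{-1}\widehat\Gamma\}^{-1}\widehat\Gamma^T(\widehat\Omega+\alpha I)^{-1}.$$
If $\widehat\Gamma$ is not injective, return zeros.

---

This is 2SLS with instruments $\widehat A_i$ and a modified weight matrix. The modification accounts for unequal error variances and for the dependence of $\widehat A_i$ on other units. For $a\in\mathcal A$, define

$$\xi_a(O_1)=E\{a_{12}(U_1-U_2)\mid O_1\},\qquad\gamma_a=E(a_{12}G_1).$$

**Theorem 2** *Under Assumptions 1–4 there is a covariance matrix $\Sigma_*$ such that*

$$c^T\Sigma_*c=\inf\{E\xi_a^2:\ a\in\mathcal A,\ \gamma_a=c\}\quad\text{for all }c\in\mathbb R^k.\tag{4}$$

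*If $\alpha_n\to0$ and $n\alpha_n^6\to\infty$, then $\sqrt n(\widehat\beta_{\alpha_n}-\beta)\to N(0,\Sigma_*)$ in distribution and $\widehat\Sigma_{\alpha_n}\to\Sigma_*$ in probability.*

**Proof** See Appendix A. ∎

### 3.3 Comparison with usual two stage least squares

Guo & Small (2016, Section 3.6) conclude that the CF estimator is more efficient than 2SLS under their assumptions. That argument needs a homoskedasticity condition, which their assumptions do not supply.

**Example 1** Let $Z,V,\epsilon$ be independent standard normal variables. For an integer $j\geq0$, put
$$D=Z+V,\qquad G=(D,D^2)^T,\qquad U=V^j\epsilon/(EV^{2j})^{1/2}.$$
With instruments $(Z,Z^2)$, all assumptions of Guo and Small hold. The 2SLS coefficient of $D^2$ has asymptotic variance $1/\mathrm{Var}(Z^2)=1/2$.

For the CF estimator, $E(U\mid D,Z)=0$, and the residual of $D^2$ on $(1,D,V)$ is $D^2-2$. Weighting by $U^2$ makes $V^2$ a $\chi^2_{2j+1}$ variable. The least squares sandwich formula therefore gives the asymptotic variance

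$$\frac{E\{(D^2-2)^2U^2\}}{64}=\frac{(j+1)(j+2)}{16}.$$

This exceeds $1/2$ for $j\ge2$ and is unbounded in $j$.

Algorithm 1 cannot lose in this way. Let $h(Z)\in\mathbb R^k$ have finite fourth moments, with $C_h=\mathrm{Cov}\{h(Z),G\}$ nonsingular. The instrumental variable estimator based on $h$ has asymptotic variance
$$\Sigma_h=C_h^{-1}\mathrm{Var}\{(h-Eh)(U-EU)\}C_h^{-T}.$$
Usual 2SLS has such a variance, with $h$ its population fitted values. If $U$ is independent of $Z$, the best choice is $h=E(G\mid Z)$ (Chamberlain, 1987). It gives $\Sigma_{\rm IV}=\sigma_u^2[\mathrm{Var}\{E(G\mid Z)\}]^{-1}$, where $\sigma_u^2=\mathrm{Var}(U)$.

**Theorem 3** *Suppose Assumptions 1–4 hold.*

*(i) $\Sigma_h-\Sigma_*$ is positive semidefinite for every such $h$.*

*(ii) Let $G$ be as in (2), with $\mathrm{Var}\{E(G\mid Z)\}$ nonsingular. Suppose that $(U,V)$ is independent of $Z$, $\sigma_u^2>0$, $V$ has infinite support, and $\varphi$ is nonzero on a dense set. Then $c^T\Sigma_*c<c^T\Sigma_{\rm IV}c$ for every nonzero $c$ supported on the coordinates of $D^2,\dots,D^r$.*

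**Proof** See Appendix A. ∎

For normal errors the gain is explicit.

**Theorem 4** *Suppose Assumptions 1–4 hold with $G$ as in (2). Let $(U,V)$ be independent of $Z$ and bivariate normal, with positive variances $\sigma_u^2,\sigma_v^2$ and correlation $\rho$. Then*

$$\Sigma_*^{-1}=\frac1{\sigma_u^2}\sum_{j=0}^{r-1}\frac{\sigma_v^{2j}}{j!\,(1+j\rho^2)}\,\mathrm{Var}\left\{E\left(\frac{\partial^jG}{\partial D^j}\,\Big|\,Z\right)\right\}.\tag{5}$$

**Proof** See Appendix A. ∎

The term $j=0$ is all the precision available to usual 2SLS. The remaining terms come from the augmented instrument.

## 4. Optimality of the augmented estimator

Theorem 1 leaves open whether one could do better by estimating $m$, by using Assumption 1 further, or by comparing more than two units. We now show that one cannot, unless $m$ is restricted. The following conditions are imposed only at the distribution $P$ of interest.

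**Assumption 5** *There are constants $C>0$ and $\kappa\geq0$ such that:*

*(a) The law of $Z$ has no atoms.*

*(b) $V$ has a density $f$ with $\sup_v(1+|v|)^Nf(v)<\infty$ for every $N$, and $\varphi$ has no real zeros.*

*(c) For all $(v,z)$, $|\lambda(v)|\le C(1+|v|)^\kappa$ and $|g(m(z)+v,z)|\le F(z)(1+|v|)^\kappa$, where $EF(Z)^4<\infty$.*

*(d) A version $P_{v,z}$ of the law of $U$ given $(V,Z)=(v,z)$ has, for all $(v,z)$, mean $\lambda(v)$, variance $\sigma^2(v,z)\ge1/C$ and fourth central moment at most $C$.*

Fix $M>E(Y^4+|G|^4)$. Let $\mathcal N_\delta$ be the set of pairs $(P',\beta')$ that satisfy Assumptions 1 and 2, with their own first stage and control function, and for which
$$\|P'-P\|_{\rm TV}\le\delta,\qquad E_{P'}(Y^4+|G|^4)\le M.$$
Let the loss $L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For an estimator $T_n$ of $c^T\beta$, put

$$R_{n,\delta}(T_n)=\sup_{(P',\beta')\in\mathcal N_\delta}E_{P'}L\{\sqrt n(T_n-c^T\beta')\},\qquad R_*=\int L\,dN(0,c^T\Sigma_*c).$$

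**Theorem 5** *Suppose $(P,\beta)$ satisfies Assumptions 1–5.*

*(i) For every $\delta>0$ and every sequence of estimators, $\liminf_nR_{n,\delta}(T_n)\ge R_*$.*

*(ii) Algorithm 1 attains the bound:*
$$\lim_{\alpha\downarrow0}\ \lim_{\delta\downarrow0}\ \limsup_n\ R_{n,\delta}(c^T\widehat\beta_\alpha)=R_*.$$

**Proof** See Appendix B. ∎

The least favorable alternatives change $m$ on a small set of instrument values. Step 2 of the proof shows that such changes approximate the direction in which (3) is least informative.

## 5. Numerical comparison

We evaluate the variances analytically in two simulation designs of Guo & Small (2016). Both have a quadratic effect and satisfy Assumption 5. In both,
$$m-Em=a_0X+a_1I+a_2(I^2-1),$$
where the covariate $X$, the instrument $I$ and the error $V$ are independent standard normal variables.

Put $w_0=a_1^2+2a_2^2$ and $w=a_0^2+w_0$. For the quadratic coefficient, usual 2SLS with instruments $(I,I^2)$ has asymptotic variance $\sigma_u^2w_0/(2a_1^6)$. The best function of $Z$ gives $\sigma_u^2/w_1$, where
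$$w_1=2w^2+48a_2^2(a_1^2+a_2^2)-(6a_1^2a_2+8a_2^3)^2/w_0$$
is the residual variance of $m^2$ on $(1,X,m)$.

Their model (26) has $(a_0,a_1,a_2)=(1/8,1/3,1/8)$ and standard normal errors with $\rho=1/2$. By (5), our variance is $1/(w_1+3.2w)$.

Their model (29) has $(a_0,a_1,a_2)=(0,1,0.2)$, and $U$ is $V^2/2$ plus independent normal noise of variance 2. The instrument $a_{12}=\{m(Z_1)-m(Z_2)\}(V_1+V_2)$ belongs to $\mathcal A$ and has $\xi_a=(m-Em)V(U-EU)$. This is uncorrelated with the usual moments and adds $4w/4.5$ to the precision, which gives an upper bound in (4).

| Design | Usual 2SLS | Best function of $Z$ | Algorithm 1 |
|---|---|---|---|
| Model (26), linear $\lambda$ | 51.9 | 13.1 | 1.72 |
| Model (29), quadratic $\lambda$ | 1.35 | 0.88 | at most 0.48 |

Table 1: Asymptotic variance of the estimated quadratic coefficient.

In model (29) the CF estimator is inconsistent, and Guo and Small's pretest selected usual 2SLS in every replication. Algorithm 1 is consistent there and reduces that variance by more than 60%. In model (26) the parametric assumptions hold, and their simulations show that the CF estimator is more precise than ours.

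## 6. Discussion

Theorems 2 and 3(i) use Assumptions 1 and 2 only through (3). Suppose those assumptions hold for a larger vector of which only $Z$ is observed. Then (3) still holds by iterated expectations, because $D_1+D_2$ is observed. This covers mismeasured instruments and random first stage coefficients, provided that the instruments and these extra sources of variation are jointly independent of $(U,V)$. In such models the control variable generally cannot be recovered.

If $(U,V)$ is independent of $Z$, the exchange argument of Section 3.1 shows that $U_1-U_2$ is symmetric given $(Z_1,Z_2,D_1+D_2)$. Randomly changing the signs of residual differences in disjoint pairs therefore gives finite sample tests of any value of $\beta$, whatever the strength of the instruments.

Our results have two limitations. They use independence of $V$ and $Z$, not merely $E(V\mid Z)=0$. Also, the sequence $A$ was chosen to simplify the theory, and we have not studied which instruments work best in small samples.

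## 7. Conclusion

The representation of the control function method by augmented instruments extends to an unknown first stage and an unknown control function. One observed variable, the sum of two treatments, carries the whole control function restriction. Using it never costs asymptotic precision relative to usual 2SLS, and it gives the smallest local minimax risk when the first stage function is unrestricted.

## Appendix A. Proofs of Theorems 1–4

**Proof** [Theorem 1] Let $R$ be any integrable function of $O$, and put $r_z(t)=E(Re^{itV}\mid Z=z)$. The vectors $(Z_1,Z_2,D_1+D_2)$ and $(Z_1,Z_2,V_1+V_2)$ generate the same $\sigma$-field. By Assumption 1,
$$E\{(R_1-R_2)e^{it(V_1+V_2)}\mid Z_1=z,Z_2=z'\}=\varphi(t)\{r_z(t)-r_{z'}(t)\}.$$
A finite signed measure is determined by its Fourier transform. Hence $E(R_1-R_2\mid Z_1,Z_2,D_1+D_2)=0$ if and only if $\varphi\cdot(r_z-r_{z'})\equiv0$ for almost every $(z,z')$.

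For the same reason, $E(R\mid V,Z)$ depends only on $V$ if and only if $r_z\equiv r_{z'}$ for almost every $(z,z')$. This property implies the previous one. Since each $r_z$ is continuous, the two are equivalent when $\varphi$ is nonzero on a dense set. Take $R=Y-G^T\beta$. For Remark 1, take $R=G^Tb$. ∎

Define the population quantities
$$\xi=E\{A_{12}(U_1-U_2)\mid O_1\},\qquad\Omega=E\xi\xi^T,\qquad\Gamma=E(A_{12}G_1^T),$$
and let $B_\alpha$ be $\widehat B_\alpha$ with $\Gamma,\Omega$ in place of their estimates.

**Lemma 6** *Under Assumptions 1–4, $\Gamma$ is injective, and $B_\alpha\xi$ converges in $L^2(P)$ as $\alpha\downarrow0$ to a mean zero vector $\psi_*$. The matrix $\Sigma_*=E\psi_*\psi_*^T$ satisfies (4), and*

$$E(\xi_a\psi_*)=\Sigma_*\gamma_a\quad\text{for all }a\in\mathcal A.\tag{6}$$

*If $a$ attains the infimum in (4), then $\xi_a=c^T\psi_*$.*

**Proof** Indicators of rational lower orthants span a dense subspace of $L^4$ for any Borel probability measure. Since the two units are exchangeable, antisymmetrization is continuous in $L^4$. So the $A^{(l)}$ span a dense subspace of $\mathcal A$. By Hölder's inequality, the maps $a\mapsto\gamma_a$ and $a\mapsto\xi_a\in L^2(P)$ are continuous. By (3), $E\xi_a=0$.

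If $\Gamma b=0$, then $E\{a_{12}(G_1-G_2)^Tb\}=2\gamma_a^Tb=0$ for all $a\in\mathcal A$. Taking $a$ to be the conditional expectation in Assumption 4 gives $b=0$.

Let $\mathcal K_c$ be the $L^2(P)$ closure of the nonempty affine set $\{\xi_a:\gamma_a=c\}$. The subset $\{x^T\xi:x\in\mathcal H,\ \Gamma^Tx=c\}$ is dense in $\mathcal K_c$. To see this, approximate $a$ by $x^TA$, and then add $\Gamma(\Gamma^T\Gamma)^{-1}(c-\Gamma^Tx)$ to $x$.

The vector $B_\alpha^Tc$ minimizes $x^T\Omega x+\alpha\|x\|^2$ subject to $\Gamma^Tx=c$. Comparing it with any fixed feasible $x$ shows that $E(c^TB_\alpha\xi)^2$ tends to the infimum in (4). By the parallelogram identity, $c^TB_\alpha\xi$ converges to the unique element of least norm in $\mathcal K_c$. This limit is linear in $c$, so it can be written $c^T\psi_*$. That proves (4) and the last assertion.

Finally, the element of least norm in $\mathcal K_c$ is orthogonal to the linear space $\mathcal K_0$. This space contains $\xi_a-\gamma_a^T\psi_*$, which gives (6). ∎

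**Proof** [Theorem 2] The quantity $\widehat y-\widehat\Gamma\beta$ is a U-statistic with the mean zero symmetric kernel $A_{12}(U_1-U_2)/2$. Applying Hoeffding's decomposition to each coordinate and summing the second moments gives

$$\widehat y-\widehat\Gamma\beta=n^{-1}\sum_i\xi(O_i)+O_p(n^{-1})\quad\text{in }\mathcal H.\tag{7}$$

Similarly $\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2})$, so $\widetilde\beta-\beta=O_p(n^{-1/2})$.

Given $O_i$, the terms $A_{ij}(U_i-U_j)$, $j\ne i$, are independent with mean $\xi(O_i)$. Since $\|A\|\le1$, it follows that $n^{-1}\sum_i\|\widehat\xi_i-\xi(O_i)\|^2=O_p(n^{-1})$. Together with $E\|\xi\|^4<\infty$, this gives $\|\widehat\Omega-\Omega\|=O_p(n^{-1/2})$.

The operators $(\Omega+\alpha I)^{-1}$ and $(\widehat\Omega+\alpha I)^{-1}$ have norms at most $1/\alpha$ and differ by at most $\alpha^{-2}\|\widehat\Omega-\Omega\|$. Moreover,
$$\Gamma^T(\Omega+\alpha I)^{-1}\Gamma\succeq\Gamma^T\Gamma/(1+\|\Omega\|),$$
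and the same holds for the estimates. The inverses of these $k\times k$ matrices are thus bounded in probability and differ by $O_p(\alpha^{-2}n^{-1/2})$. Consequently $\|B_\alpha\|=O(\alpha^{-1})$ and $\|\widehat B_\alpha-B_\alpha\|=O_p(\alpha^{-3}n^{-1/2})$. Since $\widehat B_\alpha\widehat\Gamma=I$, (7) yields

$$\sqrt n(\widehat\beta_\alpha-\beta)=n^{-1/2}\sum_iB_\alpha\xi(O_i)+O_p(\alpha^{-3}n^{-1/2}).\tag{8}$$

For $\alpha=\alpha_n$, Lemma 6 lets us replace $B_\alpha\xi$ by $\psi_*$, and the central limit theorem applies. Also $\widehat B_\alpha-B_\alpha\to0$ and $B_\alpha(\widehat\Omega-\Omega)B_\alpha^T\to0$ in probability, while $B_\alpha\Omega B_\alpha^T\to\Sigma_*$. The Cauchy–Schwarz inequality then gives $\widehat\Sigma_\alpha\to\Sigma_*$. ∎

**Proof** [Theorem 3] (i) The function $a=c^TC_h^{-1}\{h(z)-h(z')\}$ has $\gamma_a=c$ and $\xi_a=c^TC_h^{-1}(h-Eh)(U-EU)$. Apply (4).

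(ii) Suppose $c^T\Sigma_*c=c^T\Sigma_{\rm IV}c$. Put $\bar G=E(G\mid Z)-EG$ and $b=\mathrm{Var}(\bar G)^{-1}c$. By (i), $\Sigma_*c=\Sigma_{\rm IV}c=\sigma_u^2b$. By Lemma 6, $c^T\psi_*=\bar G^Tb\,(U-EU)$.

Let $h(Z)$ now be scalar, bounded and orthogonal to $1$ and $\bar G^Tb$. Apply (6) to the real and imaginary parts of
$$a_{12}=\{h(Z_1)-h(Z_2)\}e^{it(V_1+V_2)}.$$
Here $\xi_a$ is $h(Z)$ times a function of $(U,V)$, so $E(\xi_ac^T\psi_*)=0$. Therefore
$$0=\gamma_a^Tb=\varphi(t)E\{h(Z)e^{itV}G^Tb\}\quad\text{for all }t.$$
It follows that $E\{h(Z)G^Tb\mid V\}=0$. This is a polynomial in $V$, and $V$ has infinite support, so its coefficients vanish. As $h$ was arbitrary, every coefficient of the polynomial $v\mapsto g(m(Z)+v,Z)^Tb$ lies in the span of $1$ and $\bar G^Tb$.

Since $c^Tb>0$, this polynomial has some degree $j\ge2$. Its coefficients of $v^{j-1}$ and $v^0$ are $jb_jm+b_{j-1}$ and $\sum_{i\le j}b_im^i+X^Tb_X$. Nonsingularity of $\mathrm{Var}(\bar G)$ means that $1,m,\dots,m^r,X$ are linearly independent. So these two coefficients and the constant 1 are linearly independent. They cannot lie in a space of dimension two. ∎

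**Proof** [Theorem 4] By centering and rescaling, take $U$ and $V$ to be standard normal. Let $H_j$ be the monic Hermite polynomials, and let $G^{[j]}(Z)$ be $E(\partial^jG/\partial D^j\mid Z)$ minus its mean. The Hermite expansion is
$$G-E(G\mid V)=\sum_{j<r}G^{[j]}(Z)H_j(V)/j!.$$
Put
$$\eta_j=UH_j(V)-\rho jH_{j-1}(V)=(U-\rho V)H_j(V)+\rho H_{j+1}(V).$$
These variables are orthogonal, with $E\eta_j^2=j!(1+j\rho^2)$. So $\mathcal S=\sum_{j<r}G^{[j]}\eta_j/E\eta_j^2$ has covariance $\mathcal I$ equal to the right side of (5).

First, each coordinate of $\mathcal S$ is $\xi_a$ for some $a\in\mathcal A$. Indeed, $\widetilde H_j(s)=2^{j/2}H_j(s/\sqrt2)$ satisfies $E\widetilde H_j(v+V)=H_j(v)$ and $E\{U\widetilde H_j(v+V)\}=\rho jH_{j-1}(v)$. Thus $a_{12}=\{G^{[j]}(Z_1)-G^{[j]}(Z_2)\}\widetilde H_j(V_1+V_2)$ has $\xi_a=G^{[j]}\eta_j$.

Second, $U_1-U_2$ is independent of $V_1+V_2$ and has covariances $1$ and $\rho$ with $U_1$ and $V_1$. Gaussian integration by parts gives
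$$\begin{aligned}E\{(U_1-U_2)\eta_j(U_1,V_1)\mid V_1+V_2\}&=E\{(\partial_u\eta_j+\rho\,\partial_v\eta_j)(U_1,V_1)\mid V_1+V_2\}\\&=(1+j\rho^2)E\{H_j(V_1)\mid V_1+V_2\}.\end{aligned}$$
Hence, for every $a\in\mathcal A$,
$$E(\xi_a\mathcal S)=E[a_{12}\{G_1-E(G_1\mid V_1)\}]=\gamma_a,$$
because antisymmetry gives $E(a_{12}\mid V_1,V_2)=0$.

Injectivity of $\Gamma$ now implies that $\mathcal I$ is nonsingular. If $\gamma_a=c$, the Cauchy–Schwarz inequality gives $E\xi_a^2\ge c^T\mathcal I^{-1}c$. Equality holds for $\xi_a=c^T\mathcal I^{-1}\mathcal S$. ∎

## Appendix B. Proof of Theorem 5

Below, $C$ denotes a constant that may change from line to line.

### B.1 The upper bound

Uniformly over $\mathcal N_\delta$, the Cauchy–Schwarz inequality and the moment bound show that $\Gamma$ and $E(A_{12}Y_1)$ change by $O(\sqrt\delta)$. For small $\delta$, the smallest eigenvalue of $\Gamma^T\Gamma$ thus stays bounded away from zero, and (3) gives $\beta'-\beta=O(\sqrt\delta)$. Since
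$$\Omega=E\{A_{12}A_{13}^T(U_1-U_2)(U_1-U_3)\},$$
the operator $\Omega$ also changes by $O(\sqrt\delta)$.

The bounds leading to (8) depend only on $M$ and this eigenvalue. For fixed $\alpha$, (8) and Lindeberg's theorem therefore apply along any sequence in $\mathcal N_\delta$. Every limit distribution is centered normal, with variance $c^TB_\alpha\Omega B_\alpha^Tc+O(\sqrt\delta)$. Let $\delta\downarrow0$, then $\alpha\downarrow0$, and use Lemma 6. ∎

### B.2 The lower bound

We use two facts from van der Vaart (1998, Section 25.5.2 and Theorem 8.11).

- If a model is differentiable in quadratic mean with score $\Lambda$, then so is the model for a statistic $O$, with score $E(\Lambda\mid O)$.
- Suppose a model with real parameter $\theta$ is differentiable in quadratic mean at 0 with information $\mathcal I>0$. For any estimators of an affine function of $\theta$ with slope $d$, the supremum over finite sets $\Theta$ of the lower limit of the maximal risk over $\theta\in\Theta/\sqrt n$ is at least $\int L\,dN(0,d^2/\mathcal I)$.

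Put $s=c^T\psi_*$, $b=\Sigma_*c$ and $\tau^2=Es^2=c^Tb$. We may assume $\tau>0$. Let $Q$ be the law of $Z$. We first construct a path with a random first stage, along which $\beta$ moves in direction $b$ and the information is nearly $\tau^2$ or less. We then remove the randomness.

**Step 1: a convolution identity.** Put $e=U-\lambda(V)$. Each $\xi_a$ is affine in $e$ given $(V,Z)$. It satisfies $E(\xi_a\mid Z)=0$ by (3), and $E(\xi_a\mid V)=0$ by antisymmetry and Assumptions 1 and 2. These properties pass to $L^2$ limits. Hence
$$s=s_0(V,Z)+s_1(V,Z)e,\qquad E(s_0\mid Z)=E(s_0\mid V)=0,$$
with $s_0,s_1$ square integrable. Regarding $G$ as a function of $(v,z)$, define
$$\dot\lambda(v)=E(s_1\sigma^2-G^Tb\mid V=v),$$
$$q_z=fs_0,\qquad p_z=f\,(s_0\lambda+s_1\sigma^2-G^Tb-\dot\lambda).$$
Then $E\dot\lambda(V)^2<\infty$, $\int q_z\,dv=0$, and $\int q_z\,dQ=\int p_z\,dQ=0$.

Put $d_z=p_z*f-q_z*(\lambda f)$. Take $a_{12}=\tilde a(Z_1,Z_2,V_1+V_2)$ with $\tilde a$ bounded and antisymmetric. By (6),
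$$0=E(\xi_as)-\gamma_a^Tb=\iiint\tilde a(z,z',x)\{d_z+(\dot\lambda f)*f\}(x)\,dx\,dQ(z)\,dQ(z').$$
The term $(\dot\lambda f)*f$ contributes nothing, by antisymmetry. Choosing $\tilde a=\mathrm{sign}(d_z-d_{z'})$ shows that $d_z$ does not depend on $z$. Its $Q$-average is zero. Thus, for almost every $z$,

$$p_z*f=q_z*(\lambda f).\tag{9}$$

**Step 2: approximation by shifts.** This step is the division argument of Wiener's Tauberian theorem. Write
$$\|q\|_N^2=\iint q_z(v)^2(1+|v|)^{2N}\,dv\,dQ(z).$$
By Assumption 5(b)–(d), $\|q\|_N$ and $\|p\|_N$ are finite for every $N$. In this norm, translation by $x$ is strongly continuous in $x$ and has operator norm at most $(1+|x|)^N$.

Let $K$ be a real Schwartz function with integral one and compactly supported Fourier transform. Put $K_h=K(\cdot/h)/h$. Since $\varphi$ is smooth and has no zeros, $K_h=f*\widetilde K_h$ for a real Schwartz function $\widetilde K_h$. Set $\mu_z=\widetilde K_h*q_z$. Then $\int\mu_z=0$ and all $\|\mu\|_N$ are finite. By (9),

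$$f*\mu_z=K_h*q_z=:q_z^h,\qquad(\lambda f)*\mu_z=K_h*p_z=:p_z^h.\tag{10}$$

For every $N$, $\|q^h-q\|_N+\|p^h-p\|_N\to0$ as $h\downarrow0$.

**Step 3: a random first stage.** Let $\nu$ be the probability density proportional to $(1+|x|)^{-4\kappa-2}$. For $\eta\in(0,1/2)$, let $\pi$ be the law with mass $1-\eta$ at zero and density $\eta\nu$ elsewhere. Define a law $\Pi$ as follows.

- Draw $Z\sim Q$, $V\sim f$ and $S\sim\pi$ independently. Put $\Xi=(Z,V,S)$, $W=V+S$ and $D=m(Z)+W$.
- Draw $J\in\{0,1\}$ with $\Pi(J=1\mid\Xi)=\omega$, where $\omega=1$ if $S=0$ and $\omega=1/2$ otherwise.
- If $J=1$, draw $U$ from $P_{W,Z}$. If $J=0$, put $U=2\lambda(V)-\lambda(W)$.
- Put $G=g(D,Z)$ and $Y=G^T\beta+U$.

Then $E_\Pi(U\mid\Xi)=\lambda(V)$, and $E_\Pi(Y^4+|G|^4)\le E_P(Y^4+|G|^4)+C\eta$.

Let $\chi=\chi(Z,S)$ satisfy $E_\Pi(\chi\mid Z)=0$. Let $\zeta=\zeta(U,W,Z)$ satisfy $\int\zeta\,dP_{w,z}=0$ and $\int u\zeta\,dP_{w,z}=1$ for all $(w,z)$. Define
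$$\Delta=G^Tb+\dot\lambda(V),\qquad\Lambda=\frac J\omega\Big(\chi+[\chi\{\lambda(V)-\lambda(W)\}+\Delta]\,\zeta\Big).$$
Direct calculation gives

$$E_\Pi(\Lambda\mid\Xi)=\chi,\qquad E_\Pi(\Lambda U\mid\Xi)=\chi\lambda(V)+\Delta.\tag{11}$$

**Step 4: the information.** Choose
$$\chi=\frac{\mu_Z(S)1\{S\ne0\}}{\eta\nu(S)},\qquad\zeta=\frac{U-\lambda(W)}{\sigma^2(W,Z)}.$$
Then $\Lambda\in L^2(\Pi)$, because all $\|\mu\|_N$ are finite. Observing $O$ is equivalent to observing $(Z,W,U)$. Use the reference measure $d\mathbb M=dQ(z)\,dw\,dP_{w,z}(u)$. By (10), the image of the signed measure $\Lambda\,d\Pi$ has density
$$\Psi=q^h+\zeta\{p^h-\lambda q^h+G^Tb\,(f*\pi)+(\dot\lambda f)*\pi\}.$$
The law of $(Z,W,U)$ is at least $\bar f\,d\mathbb M$, where $\bar f=(1-\eta)f+(\eta/2)f*\nu$. The Cauchy–Schwarz inequality, applied to $E_\Pi\{\Lambda\,E_\Pi(\Lambda\mid O)\}$, therefore gives
$$\mathcal I:=E_\Pi\{E_\Pi(\Lambda\mid O)^2\}\le\int\Psi^2/\bar f\,d\mathbb M.$$
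By the definitions in Step 1, $\Psi=sf+\Psi_1+\Psi_2$, where
$$\Psi_1=q^h-q+\zeta\{p^h-p-\lambda(q^h-q)\},$$
$$\Psi_2=\eta\zeta\{G^Tb\,(f*\nu-f)+(\dot\lambda f)*\nu-\dot\lambda f\}.$$
We bound the three terms, using $\int\zeta^2dP_{w,z}\le C$.

- Since $\bar f\ge(1-\eta)f$, we have $\int(sf)^2/\bar f\,d\mathbb M\le\tau^2/(1-\eta)$.
- Since $f*\nu(w)\ge(1+|w|)^{-4\kappa-2}/C$, Step 2 gives $\int\Psi_1^2/\bar f\,d\mathbb M\to0$ as $h\downarrow0$ with $\eta$ fixed.
- In $\Psi_2$, use $\bar f\ge(\eta/2)f*\nu$ for the terms containing $\nu$, and $\bar f\ge f/2$ for the others. With Assumption 5(c) and $\{(\dot\lambda f)*\nu\}^2\le\{(\dot\lambda^2f)*\nu\}(f*\nu)$, this gives $\int\Psi_2^2/\bar f\,d\mathbb M\le C\eta$, with $C$ free of $h$ and $\eta$.

Given $\varepsilon>0$, we can therefore choose $\eta$ and then $h$ so that

$$\eta<\delta,\qquad E_\Pi(Y^4+|G|^4)<M,\qquad\mathcal I<\tau^2+\varepsilon.\tag{12}$$

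We next make $\chi,\dot\lambda,\zeta$ bounded. Truncate $\dot\lambda$ at level $N$. Truncate $\chi$ at level $N$ and recenter it given $Z$. Replace $\zeta$ by $(e_N-Ee_N)/Ee_N^2$, where $e_N=\{U-\lambda(W)\}1\{|U-\lambda(W)|\le N\}$ and the expectations are under $P_{W,Z}$.

These choices satisfy the constraints of Step 3. By Assumption 5(d), the new $\zeta$ is bounded for large $N$ and converges to the old one in $L^2(P_{w,z})$, uniformly in $(w,z)$. By dominated convergence and the independence of $Z$ and $(V,S)$, the new $\Lambda$ converges to the old one in $L^2(\Pi)$. We may thus assume that (11) and (12) hold with bounded $\chi,\dot\lambda,\zeta$.

**Step 5: the path.** For small $|\theta|$, put
$$\Lambda_\theta=\theta\Lambda+\theta^2(J/\omega)\chi\Delta\zeta.$$
Then $|\Lambda_\theta|\le C_0|\theta|H$ for a constant $C_0$, where $H=1+|\lambda(V)|+|\lambda(W)|+|G|$ is a function of $\Xi$ in $L^4(\Pi)$.

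On the event $\{C_0|\theta|H\le1/2\}$, set $d\Pi_\theta=(1+\Lambda_\theta)d\Pi$. On its complement, give $\Xi$ density $1+\theta\chi$ relative to $\Pi$, and set $J=0$ and $U=\lambda(V)+\theta\Delta$. We keep $Y=G^T\beta+U$.

By (11), $\Xi$ has relative density $1+\theta\chi$ everywhere. So $\Pi_\theta$ is a probability measure under which $Z\sim Q$ and $V$ is independent of $(Z,S)$. Also $E_\theta(U\mid\Xi)=\lambda(V)+\theta\Delta$, that is,

$$E_\theta\{Y-G^T(\beta+\theta b)\mid Z,V,S\}=\lambda(V)+\theta\dot\lambda(V).\tag{13}$$

The complement has probability $O(\theta^4)$. On the event itself, $|\sqrt{1+\Lambda_\theta}-1-\theta\Lambda/2|\le C\theta^2H^2$. Hence $\Pi_\theta$ is differentiable in quadratic mean at 0 with score $\Lambda$. By dominated convergence, $E_\theta(Y^4+|G|^4)$ is continuous at 0.

Let $\bar P_\theta$ be the law of $O$ under $\Pi_\theta$. Its information at 0 is $\mathcal I$. To ensure positive information, append an independent $N(\theta\sqrt\varepsilon,1)$ variable to each observation, which $T_n$ ignores. The target $c^T(\beta+\theta b)$ has slope $\tau^2$. So the local asymptotic maximal risk of $T_n$ along $\bar P_\theta$ is at least

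$$\int L\,dN\{0,\ \tau^4/(\tau^2+2\varepsilon)\}.\tag{14}$$

**Step 6: removing the randomness.** Fix $n$ and a small $\theta$. Let $S_\theta(z,\cdot)$ be the quantile function of $S$ given $Z=z$ under $\Pi_\theta$. Since $Q$ has no atoms, we can partition the space of $Z$ into $N$ cells of probability $1/N$. Draw independent uniform variables $\mathbf R=(R_1,\dots,R_N)$ and put
$$m_{\mathbf R}(z)=m(z)+S_\theta(z,R_j)\quad\text{for }z\text{ in cell }j.$$
Given $\mathbf R$, define a law $P_{\mathbf R}$ as follows. Draw $Z\sim Q$ and $V\sim f$ independently, set $S=m_{\mathbf R}(Z)-m(Z)$, and draw $U$ from $\Pi_\theta(\cdot\mid\Xi)$. By (13), $(P_{\mathbf R},\beta+\theta b)$ satisfies Assumptions 1 and 2 with the nonrandom first stage $m_{\mathbf R}$.

Units in different cells receive independent shifts. The mixture of $P_{\mathbf R}^n$ over $\mathbf R$ is therefore within $n^2/N$ of $\bar P_\theta^n$ in total variation.

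For any integrable function $\phi$, the sum $\sum_j\int_{\text{cell }j}\phi(z,R_j)\,dQ(z)$ converges in probability to its mean as $N\to\infty$. For bounded $\phi$ its variance is $O(1/N)$, and the general case follows by approximation in $L^1$. We apply this twice.

- The moment $E_{P_{\mathbf R}}(Y^4+|G|^4)$ is such a sum. Its mean is below $M$ for small $\theta$.
- The distance $\|P_{\mathbf R}-P\|_{\rm TV}$ is bounded by such a sum, with $\phi$ the distance between the conditional laws given $Z=z$. The conditional law of $(Y,D)$ given $Z$ and $S=0$ tends to its law under $P$ as $\theta\to0$. So the mean is at most $\eta+o(1)$, which is below $\delta$ for small $\theta$.

Thus $(P_{\mathbf R},\beta+\theta b)\in\mathcal N_\delta$ with probability tending to one as $N\to\infty$. This holds for each $\theta$ in a neighborhood of zero that does not depend on $n$. Since $L$ is bounded, the risk of $T_n$ under $\bar P_\theta$ is at most $R_{n,\delta}(T_n)$ for all such $\theta$. Hence $\liminf_nR_{n,\delta}(T_n)$ is at least (14). Letting $\varepsilon\downarrow0$ completes the proof. ∎

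## References

Ahn, H. & Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *Journal of Econometrics*, 58, 3–29.

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B*, 32, 283–301.

Carrasco, M. & Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory*, 16, 797–834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34, 305–334.

D'Haultfœuille, X. & Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 1199–1210.

Fan, Q., Guo, Z., Mei, Z. & Zhang, C.-H. (2024). Inference for nonlinear endogenous treatment effects accounting for high-dimensional covariate complexity. arXiv:2310.08063.

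Gkatzionis, A., Seaman, S. R., Hughes, R. A. & Tilling, K. (2023). Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568.

Guo, Z. & Small, D. S. (2016). Control function instrumental variable estimation of nonlinear causal effect models. *Journal of Machine Learning Research*, 17(100), 1–35. Numbering follows arXiv:1602.01051.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1029–1054.

Imbens, G. & Wooldridge, J. (2007). Control function and related methods. *What's New in Econometrics?*, Lecture 6, NBER.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30, 67–80.

Newey, W. K., Powell, J. L. & Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica*, 67, 565–603.

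Pancost, N. A. & Schaller, G. (2024). Testing for instrument validity with higher-order cumulants. Working paper.

Poirier, A. (2017). Efficient estimation in models with independence restrictions. *Journal of Econometrics*, 196, 1–22.

Ritov, Y. & Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18, 925–938.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Schennach, S. M. (2007). Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica*, 75, 201–239.

Sunada, K. (2026). Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica*, 83, 1185–1197.

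van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
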